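# Biased Negative Data That Cover the Decision Boundary: Identifiable Priors and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from positive (P), unlabeled (U) and biased negative (bN) data has been analyzed with known class priors and an estimate of the sampling bias. We show that neither is needed when the bN data cover the hard negatives. Our assumption on the bias is that the probability of being a negative that is never sampled vanishes at the decision boundary, at some order $\gamma$. Elsewhere the bias is arbitrary. If there is mass near the boundary, both priors are then identified, as the feasible pair with the largest product. For $\gamma>1$ we determine the minimax excess risk up to logarithms, whichever priors are known. This holds under density, Hölder and margin conditions with exponents at most one, when U is the largest sample and both labeled samples have at least polylogarithmic size. The smaller labeled sample enters with a dimension-free exponent, and a procedure without tuning parameters attains the rates. The cost of unknown priors changes form at $\gamma=2$. For $\gamma\le1$, no amount of bN data improves the worst-case rate of PU learning with a known prior.

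## 1 Introduction

A binary classifier is normally trained on positive (P) and negative (N) examples. Positive-unlabeled (PU) learning replaces the negatives by unlabeled (U) data (Elkan & Noto, 2008). It has two well-known costs. The class prior must be supplied, since P and U data do not identify it. In addition, the whole decision boundary must be learned from the positives, which are often scarce.

Hsieh et al. (2019) pointed out that an unrepresentative set of negatives is usually easy to obtain, and introduced learning from P, U and biased N (bN) data, or PUbN learning. Their method takes two priors as input and reweights examples by an estimated selection probability. In their experiments it improves on PU learning, and on CIFAR-10 the gain is largest when the biased negatives resemble the positives. Their error bound, however, contains the error of the estimated selection probability and does not show a gain over PU learning. Earlier, Li et al. (2010) had found that biased negatives can be harmful.

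In this paper we turn the observation about hard negatives into an assumption, and show that it removes both costs of PU learning. Call a negative *hidden* if it lies outside the population from which the bN data are drawn. We assume that the probability of being hidden is at most of order $|m(x)|^\gamma$, where $m(x)=2p(y=+1\mid x)-1$. Away from the boundary this is no restriction. Most negatives may be hidden, and the selection probability need not be continuous.

Our contributions are as follows.

1. We prove that the two priors maximize their product among all values compatible with the data, if and only if hidden negatives are asymptotically absent at some points on each side of the boundary, or on it (Theorem 1). No region has to be purely positive.
2. For $\gamma>1$, and under the conditions of Section 2.3, we give an adaptive classifier for which the smaller labeled sample escapes the curse of dimensionality, even with both priors unknown (Theorem 2).
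3. We prove matching lower bounds for each state of knowledge about the priors (Theorem 3). We also show that $\gamma>1$ is necessary for improving the known-prior PU rate (Theorem 4).

**Relation with Class-Prior Estimation.** The standard route to identifiability is irreducibility, which asks that $p(y=+1\mid x)$ approach one (Blanchard et al., 2010; Scott, 2015). Reeve & Kabán (2019) derived minimax classification rates under conditions of this kind for label noise. Zhu et al. (2023) use knowledge of the supremum of the posterior instead. Closest to us, Garg et al. (2022) study several known mixture components and one unknown component. One of their conditions asks for a set that is free of the unknown component and on which the known ones are linearly independent. We do not need such a set, since hidden negatives may be present at almost every point. Our constraints extend the ratio estimator of Blanchard et al. (2010) to two components. Maximizing a product is the criterion of Nash (1950), and is similar in spirit to volume minimization (Li et al., 2021).

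**Relation with Transfer Learning.** Nonparametric rates with a biased source sample were obtained by Cai & Wei (2021) and Reeve et al. (2021). The latter show that a few target labels can calibrate a large source sample. Our last step has the form proposed by Fan et al. (2023), who consult the source only near the boundary. These works have labeled target data. Here, without the priors, no pair of samples determines the Bayes classifier.

## 2 Problem Setting

### 2.1 Standard Binary Classification

Let $x$ have law $U$ and let $y\in\{+1,-1\}$. Put $\pi=p(y=+1)$, $\eta_P(x)=p(y=+1\mid x)$ and $m=2\eta_P-1$. The excess zero-one risk of a classifier $g$ is
$$\mathcal E(g)=\int |m|\,\mathbf 1\{g\ne\operatorname{sign}m\}\,dU .$$

### 2.2 PU and PUbN Classification

In PU classification we observe $n_P$ points from the law $P$ of $x$ given $y=+1$, and $n_U$ points from $U$.

Following Hsieh et al. (2019), let $s\in\{+1,-1\}$ be a latent variable that equals $+1$ on all positives. In PUbN classification we also observe $n_B$ points from the law $B$ of $x$ given $y=-1$ and $s=+1$. All observations are independent. Write
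$$\rho=p(y=-1,s=+1),\qquad \eta_B(x)=p(y=-1,s=+1\mid x),\qquad h=1-\eta_P-\eta_B .$$
Thus $h(x)=p(s=-1\mid x)$ is the probability of being hidden, and
$$\pi\,dP=\eta_P\,dU,\qquad \rho\,dB=\eta_B\,dU,\qquad h\ge0. \tag{1}$$

### 2.3 Assumptions

Fix $d\ge1$, $\alpha,\beta\in(0,1]$, $\gamma>0$ and $C_0\ge1$. The class $\mathcal P$ consists of the distributions for which the following hold on some set $\mathcal X\subseteq[0,1)^d$ with $U(\mathcal X)=1$.

- **(A1)** $\pi,\rho\ge1/C_0$, and $U(Q)\ge\operatorname{vol}(Q)/C_0$ for every half-open dyadic cube $Q$ that meets $\mathcal X$.
- **(A2)** $|m(x)-m(x')|\le C_0\|x-x'\|_\infty^\beta$.
- **(A3)** $U(0<|m|\le u)\le C_0u^\alpha$ for $u>0$. For $0<u\le1/C_0$ and both signs, $U(u\le\pm m\le2u)\ge u^{1/\beta}/C_0$.
- **(A4)** $h\le C_0|m|^\gamma$.

The density, smoothness and margin conditions are those customary since Audibert & Tsybakov (2007). The second part of (A3) says that there is a boundary. Up to the value of $C_0$, it is automatic if $U$ has a density bounded below on the whole cube and $m$ takes values of both signs bounded away from zero. To see this, apply (A2) along parallel segments that join a negative region to a positive one.

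Only (A4) concerns the bias. Since $B$ is unchanged by uniform subsampling, it does not require that every hard negative be collected. It requires that negatives be sampled at their highest rate near the boundary.

Put $N=\max(n_P,n_B)$ and $n=\min(n_P,n_B)$. We assume $n_U\ge N$ and $n\ge3$. Let $L\in\{P,B\}$ be the source of the larger labeled sample, with prior $\lambda$ and posterior $\eta_L$. Set $\iota=+1$ if $L=P$ and $\iota=-1$ otherwise. Then
$$|\iota(2\eta_L-1)-m|\le2h. \tag{2}$$
Constants $c,C>0$ depend only on $d,\alpha,\beta,\gamma,C_0$ and may change between occurrences.

## 3 Method

All proofs are in the Appendix.

### 3.1 Identifying the Priors

By (1), the true priors belong to
$$\mathcal K=\{(\pi',\rho')\in[0,1]^2:\ \pi'P+\rho'B\le U\},$$
a set determined by the three observable laws. Every point of $\mathcal K$ with positive coordinates explains the data equally well. The next theorem says when a simple rule selects the right one. It does not use (A1)–(A4).

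**Theorem 1.** *Let $\pi,\rho>0$. The pair $(\pi,\rho)$ maximizes $\pi'\rho'$ over $\mathcal K$ if and only if, for every $\epsilon>0$,*
$$U\big(h<\epsilon,\ \eta_P>\tfrac12-\epsilon\big)>0\quad\text{and}\quad U\big(h<\epsilon,\ \eta_P<\tfrac12+\epsilon\big)>0 .$$
*In that case it is the only maximizer. In particular, both priors are identifiable on $\mathcal P$ for every $\gamma>0$.*

The idea is that
$$4\pi\rho\,\frac{dP}{dU}\,\frac{dB}{dU}=4\eta_P\eta_B\le1,$$
with equality exactly where $m=h=0$. Under (A4), the decision boundary is therefore the set on which the product of two observable density ratios is largest.

### 3.2 Practical Implementation

Estimating both ratios pointwise would impose a $d$-dimensional rate on the smaller sample. We instead use the larger sample to find thin bands along the boundary. The smaller sample is needed only to measure these bands and to give a rough picture of the two classes.

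We distinguish three settings:

- **(a)** the prior $\lambda$ of the larger labeled sample is known;
- **(b)** only the prior of the smaller labeled sample is known;
- **(c)** neither prior is known.

Let $Q_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$. Hats on measures denote empirical measures, and a ratio with zero denominator is set to zero.

**Algorithm 1.** Split each sample into two halves.

**Step 1 (scores, from the first halves).** With $j_0=\lfloor(\log_2n)/(4d)\rfloor$, put
$$f(x)=\hat P(Q_{j_0}(x))/\hat U(Q_{j_0}(x)).$$
Let $\zeta_j=2^{jd/2}(\log N)/\sqrt N$, let $J$ be the largest $j$ with $\zeta_j\le1$, and put
$$q_j(x)=\hat L(Q_j(x))/\hat U(Q_j(x)).$$
Set $q(x)=q_j(x)$ for the least $j\in\{0,\dots,J\}$ such that $|q_j(x)-q_k(x)|\le4\zeta_k$ for all $j\le k\le J$. This is the selection rule of Lepski (1990).

**Step 2 (priors, from the second halves).** A *test set* is a set $A=\{f\in I,\ q\in I'\}$, where $I,I'$ are closed intervals with endpoints in $\{k/n:k\in\mathbb Z,\ |k|\le n^2\}$. Let $\varepsilon=n^{-1/4}$ in setting (a), and $\varepsilon=(\log n)/\sqrt n$ otherwise. Holding any known prior at its true value, choose $(\hat\pi,\hat\rho)\in[0,1]^2$ to maximize $\hat\pi\hat\rho$ subject to
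$$\hat\pi\Big(\sqrt{\hat P(A)}-\varepsilon\Big)_+^2+\hat\rho\Big(\sqrt{\hat B(A)}-\varepsilon\Big)_+^2\le\Big(\sqrt{\hat U(A)}+\varepsilon\Big)^2$$
for all test sets. If no pair is feasible, choose the unknown priors arbitrarily. Let $\hat\lambda$ be the resulting value of $\lambda$.

**Step 3 (classifier).** If $|2\hat\pi f(x)-1|>1/\log n$, return the sign of $2\hat\pi f(x)-1$. Otherwise return the sign of $\iota(2\hat\lambda q(x)-1)$.

Step 2 is a two-variable problem with polynomially many linear constraints. The algorithm uses none of $\alpha,\beta,\gamma,C_0$, and it does not estimate the bias.

### 3.3 Estimation Error Bound

Define
$$\delta_N=N^{-\frac{\beta}{2\beta+d}},\qquad w_n=n^{-\frac{\beta}{2\beta\gamma+1}},\qquad \theta=\max\Big\{\frac\gamma2,\gamma-1\Big\},\qquad \mu=\min\Big\{\alpha,\frac1{\beta\gamma}\Big\},$$
and
$$\tau(N,n)=\begin{cases}\delta_N&\text{in setting (a)},\\[2pt] \delta_N+n^{-1/(2+\mu)}&\text{in setting (b)},\\[2pt] \delta_N+\delta_N^\theta+w_n^\theta&\text{in setting (c)}.\end{cases}$$

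**Theorem 2.** *Let $\gamma>1$. In each setting, the output $\hat g$ of Algorithm 1 satisfies*
$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat g)\le C\,\tau\Big(\frac N{\log^2N},\frac n{\log^2n}\Big)^{1+\alpha}+Ce^{-c\sqrt n}.$$

The quantity $\delta_N^{1+\alpha}$ is the usual supervised rate for $N$ labeled examples. In setting (a), it is reached up to logarithms once $n\ge C\log^2N$. In every setting, the exponent of $n$ is free of $d$.

Either labeled sample can be the small one. With many biased negatives, a few positives suffice. With many positives, a few biased negatives supply the class prior.

## 4 Optimality

### 4.1 Lower Bound

Let $\mathcal R^*$ be the infimum of $\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat g)$ over all procedures that receive the three samples and the priors known in the given setting. In this section $C_0$ exceeds a constant depending on $d,\alpha,\beta,\gamma$.

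**Theorem 3.** *Let $\gamma>1$. In each setting, $\mathcal R^*\ge c\,\tau(N,n)^{1+\alpha}$. In setting (c) with $\gamma<2$, the term $\delta_N^\theta$ in $\tau$ is to be divided by $\log N$. The bounds hold even if $U$ is given to the learner.*

Theorems 2 and 3 match up to logarithms. In setting (a) this requires $n\ge C\log^2N$.

### 4.2 PU Learning Revisited

**Theorem 4.**

1. *For every $\gamma>0$, a procedure that uses only P and U data and does not know the priors has worst-case excess risk at least $c$ on $\mathcal P$, at all sample sizes.*
2. *If $\gamma\le1$, every procedure has worst-case excess risk at least $c\,\delta_{n_P}^{1+\alpha}$, even with both priors known and $n_B,n_U$ arbitrarily large. For every $\gamma$, the same bound holds for procedures that ignore the bN data.*
3. *With $\pi$ known, the rate in part 2 is attained up to logarithms without bN data.*

Thus, with known priors and $n_B$ polynomially larger than $n_P$, biased negatives improve the minimax exponent if and only if $\gamma>1$.

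### 4.3 Illustration

Take $\alpha=\beta=1$ and $\gamma=2$. Let bN and U data be so plentiful that the terms in $N$ are negligible. Up to logarithms, the minimax excess risks are:

| Data | Known priors | Excess risk |
|---|---|---|
| P, U | none | constant |
| P, U | $\pi$ | $n_P^{-2/(2+d)}$ |
| P, U, bN | none | $n_P^{-2/5}$ |
| P, U, bN | $\pi$ | $n_P^{-4/5}$ |
| P, U, bN | $\rho$ | at most $Ce^{-c\sqrt{n_P}}$ |

When $n_P=n_B$, unknown priors leave the exponent unchanged exactly when $\gamma\ge2$ and $(\gamma-1)d\ge2\beta+1$.

### 4.4 Why Does the Exponent Change at $\gamma=2$?

Suppose we raise one prior and lower the other, each by a relative amount $t$. In a band where $|m|$ is of order $w$, hidden negatives leave a slack of order $w^\gamma$ in the constraint $\pi'P+\rho'B\le U$. The change uses up an amount $tw$ of this slack. It also lowers the product of the priors by a relative amount $t^2$, and restoring the product uses up another $t^2$.

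The change can therefore go unnoticed when $t\lesssim\min\{w^{\gamma-1},w^{\gamma/2}\}=w^\theta$. The narrowest usable band has $w\approx\delta_N+w_n$, because it must be located with the larger sample and measured with the smaller one.

## 5 Conclusion

Biased negatives that cover the decision boundary identify the priors and, for $\gamma>1$, free the smaller labeled sample from the curse of dimensionality. We determined the resulting minimax rates up to logarithms for $\alpha,\beta\le1$.

We have not treated higher smoothness, or unknown priors with $\gamma\le1$. When $d>1$, our lower bound $\delta_N^{\gamma/2}$ for $\gamma<2$ uses a disconnected support, which (A1) permits. We have not shown that this term persists for densities bounded below on the whole cube.

## References

- Audibert, J.-Y. and Tsybakov, A. B. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.
- Blanchard, G., Lee, G., and Scott, C. Semi-supervised novelty detection. *JMLR*, 2010.
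- Cai, T. T. and Wei, H. Transfer learning for nonparametric classification: minimax rate and adaptive classifier. *Ann. Statist.*, 2021.
- Elkan, C. and Noto, K. Learning classifiers from only positive and unlabeled data. *KDD*, 2008.
- Fan, J., Gao, C., and Klusowski, J. M. Robust transfer learning with unreliable source data. arXiv preprint, 2023.
- Garg, S., Balakrishnan, S., and Lipton, Z. C. Domain adaptation under open set label shift. *NeurIPS*, 2022.
- Hsieh, Y.-G., Niu, G., and Sugiyama, M. Classification from positive, unlabeled and biased negative data. *ICML*, 2019.
- Lepski, O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
- Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- Li, X., Liu, T., Han, B., Niu, G., and Sugiyama, M. Provably end-to-end label-noise learning without anchor points. *ICML*, 2021.
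- Li, X.-L., Liu, B., and Ng, S.-K. Negative training data can be harmful to text classification. *EMNLP*, 2010.
- Nash, J. F. The bargaining problem. *Econometrica*, 1950.
- Okamoto, M. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.*, 1959.
- Reeve, H. W. J., Cannings, T. I., and Samworth, R. J. Adaptive transfer learning. *Ann. Statist.*, 2021.
- Reeve, H. W. J. and Kabán, A. Classification with unknown class-conditional label noise on non-compact feature spaces. *COLT*, 2019.
- Scott, C. A rate of convergence for mixture proportion estimation, with application to learning from noisy labels. *AISTATS*, 2015.
- Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Zhu, Y., Fjeldsted, A., Holland, D., Landon, G., Lintereur, A., and Scott, C. Mixture proportion estimation beyond irreducibility. *ICML*, 2023.

# Appendix

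## A Proofs

### A.1 Proof of Theorem 1

By (1), for $a,b\ge0$ the pair $(a\pi,b\rho)$ belongs to $\mathcal K$ if and only if $a\eta_P+b\eta_B\le1$ almost surely. Note that
$$a\eta_P+b\eta_B=(a-b)\eta_P+b(1-h).$$

Assume the condition of the theorem, and let the pair be feasible. Evaluate the right side on the first set if $a\ge b$, and on the second set otherwise. Letting $\epsilon\to0$ gives $(a+b)/2\le1$. Hence $ab\le1$, with equality only at $a=b=1$.

Conversely, suppose the first set is null for some $\epsilon$, which we may take below $1/2$. Let $a=1+\epsilon$ and $b=1-\epsilon(1-\epsilon)$, so that $ab=1+\epsilon^3>1$. Where $h\ge\epsilon$,
$$a\eta_P+b\eta_B\le(1+\epsilon)(1-h)\le1.$$
Where $\eta_P\le\frac12-\epsilon$,
$$a\eta_P+b\eta_B\le a\eta_P+b(1-\eta_P)=1+\epsilon\big((2-\epsilon)\eta_P-1+\epsilon\big)\le1 .$$
So a feasible pair has a larger product. If the second set is null, exchange $a$ and $b$ and use $1-\eta_P\le\frac12-\epsilon$ in the same way.

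Finally, (A3) and (A4) imply the condition, by considering $\{u\le\pm m\le2u\}$ for small $u$. ∎

### A.2 Proof of Theorem 2

We may assume that $n$ exceeds a large constant, since otherwise the term $Ce^{-c\sqrt n}$ makes the bound trivial. Write $\bar\delta=(\log^2N/N)^{\beta/(2\beta+d)}$.

We use the inequality of Okamoto (1959). For a fixed set $A$ and the empirical measure $\hat\nu$ of $k$ independent points from $\nu$,
$$\Pr\Big(\big|\sqrt{\hat\nu(A)}-\sqrt{\nu(A)}\big|>e\Big)\le2\exp(-ke^2). \tag{3}$$

Put $\tilde m=2\pi f-1$ and $\check m=\iota(2\lambda q-1)$.

**Lemma 1.** *With probability at least $1-e^{-c\sqrt n}-e^{-c\log^2N}$, the following hold on $\mathcal X$, for some constants $c_1,C_1$:*
$$|\tilde m-m|\le n^{-c}\quad\text{everywhere},\qquad |\check m-m|\le C_1\bar\delta+|m|/32\quad\text{where }|m|\le c_1 .$$

*Proof.* Let $\nu\in\{P,B\}$, so that $\nu\le C_0U$. Suppose the deviations in (3) for $\nu(Q)$ and $U(Q)$ are at most $e$, where $e\le\frac12\sqrt{U(Q)}$. Comparing square roots of the ratios gives
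$$\Big|\frac{\hat\nu(Q)}{\hat U(Q)}-\frac{\nu(Q)}{U(Q)}\Big|\le\frac{Ce}{\sqrt{U(Q)}}. \tag{4}$$

There are at most $n^{1/4}$ cubes at level $j_0$. Those meeting $\mathcal X$ have $U(Q)\ge n^{-1/4}/C_0$, and their side is at most $2n^{-1/(4d)}$. Apply (3) and (4) with $e=n^{-1/4}$. Since $\pi P(Q)/U(Q)$ is the average of $\eta_P$ on $Q$, (A2) gives the first claim.

Next take $e=c(\log N)/\sqrt N$ with $c$ small. There are at most $2N$ cubes at levels $j\le J$. With probability at least $1-e^{-c\log^2N}$, each one that meets $\mathcal X$ has error at most $\zeta_j$ in (4), for $\nu=L$.

Fix $x\in\mathcal X$ and put $q^\circ=(1+\iota m(x))/(2\lambda)$. By (2), (A2) and (A4),
$$\Big|\frac{L(Q_j(x))}{U(Q_j(x))}-q^\circ\Big|\le C_2\big(2^{-j\beta}+|m(x)|^\gamma\big)$$
for some $C_2\ge1$. Let $\xi=C_2(\bar\delta+|m(x)|^\gamma)$, and let $j^*$ be the least $j$ with $\zeta_j\ge\xi$. We have $\zeta_0<\xi$, and $2^{d/2}\xi\le1$ if $|m(x)|\le c_1$ with $c_1$ small. Hence $j^*\le J$ and $\zeta_{j^*}\le2^{d/2}\xi$.

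For $j\ge j^*$ we have $\zeta_j\ge\bar\delta$, which is equivalent to $2^{-j\beta}\le\bar\delta$. Therefore $|q_j(x)-q^\circ|\le\zeta_j+\xi\le2\zeta_j$ for $j^*\le j\le J$. So $j^*$ passes the test in Step 1, the selected level is at most $j^*$, and $|q(x)-q^\circ|\le6\zeta_{j^*}$. This gives
$$|\check m(x)-m(x)|\le C(\bar\delta+|m(x)|^\gamma).$$
As $\gamma>1$, decreasing $c_1$ proves the second claim. ∎

From now on we work on the event of Lemma 1.

**Lemma 2.** *Let $16(C_1\bar\delta+1/n)\le w\le c_1/16$ and $[t_1,t_2]\subseteq[-2w,2w]$. Some test set $A$ satisfies, within $\mathcal X$,*
$$\{t_1\le m\le t_2\}\subseteq A\subseteq\{t_1-w/2\le m\le t_2+w/2\}.$$

*Proof.* The grid has mesh at most $2/n$ in terms of $\tilde m$ or $\check m$. By the first claim of Lemma 1, we can choose $I$ so that
$$|m|\le c_1/8\ \Rightarrow\ f\in I\ \Rightarrow\ |m|\le c_1.$$
Choose $I'$ so that
$$\check m\in[t_1-w/8,\,t_2+w/8]\ \Rightarrow\ q\in I'\ \Rightarrow\ \check m\in[t_1-w/4,\,t_2+w/4].$$

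If $m(x)\in[t_1,t_2]$, then $|\check m-m|\le w/16+2w/32=w/8$, and $x\in A$.

If $x\in A$, then $|m|\le c_1$, so $|m|\le9w/4+w/16+|m|/32$. Hence $|m|\le3w$ and $|\check m-m|\le w/4$, which gives the second inclusion. ∎

The test sets depend only on the first halves, and there are at most $(2n^2+1)^4$ of them. By (3), with probability at least $1-e^{-cn\varepsilon^2}$, all deviations in Step 2 are at most $\varepsilon$. We work on this event too. Write
$$\hat\pi=(1+a)\pi,\qquad \hat\rho=(1+b)\rho,\qquad \Sigma=\frac{a+b}2,\qquad D=\frac{a-b}2 .$$

**Lemma 3.** *For a test set $A$ with $U(A)>0$, let $m_A$ and $h_A$ be the $U$-averages of $m$ and $h$ on $A$. Then*
$$\Sigma\ge cD^2,\qquad \Sigma+Dm_A\le C\Big(h_A+\frac{\varepsilon}{\sqrt{U(A)}}\Big). \tag{5}$$
*Consequently, with $\bar w=\bar\delta+\varepsilon^{2\beta/(2\beta\gamma+1)}$, we have $|a|+|b|\le C\bar w^\theta$. If one prior is known, then $|a|+|b|=2\Sigma\le C\bar w^\gamma$.*

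*Proof.* The true priors are feasible, so $(1+\Sigma)^2-D^2=(1+a)(1+b)\ge1$. Since $1+\Sigma\ge0$ and $|a|,|b|\le C_0$, it follows that $\Sigma\ge\sqrt{1+D^2}-1\ge cD^2$.

The second inequality in (5) is trivial if $U(A)<\varepsilon^2$. Otherwise the constraint for $A$, the deviation bounds and $P,B\le C_0U$ give
$$\hat\pi P(A)+\hat\rho B(A)\le U(A)+C\varepsilon\sqrt{U(A)}.$$
Divided by $U(A)$, the left side equals
$$(1+a)\frac{1+m_A}2+(1+b)\Big(\frac{1-m_A}2-h_A\Big)=1+\Sigma+Dm_A-(1+b)h_A .$$
This proves (5).

Take $w=C\bar w$, with $C$ large enough for Lemma 2. Apply that lemma to $[w,2w]$ if $D\ge0$, and to $[-2w,-w]$ otherwise. The resulting set has $Dm_A\ge|D|w/2$. It also has $h_A\le Cw^\gamma$ by (A4), and $U(A)\ge w^{1/\beta}/C_0$ by (A3). Since $\varepsilon w^{-1/(2\beta)}\le w^\gamma$, (5) gives
$$\Sigma+|D|w/2\le Cw^\gamma .$$
Together with $\Sigma\ge cD^2$, this yields $\Sigma\le Cw^\gamma$ and $|D|\le C\min\{w^{\gamma-1},w^{\gamma/2}\}=Cw^\theta$. The first consequence follows because $\theta\le\gamma$. If one prior is known, then $ab=0$ and $|D|=\Sigma$, which gives the second. ∎

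We now bound the risk. Since $\bar w\le n^{-c}$, Lemmas 1 and 3 give $|2\hat\pi f-1-m|\le n^{-c}$. So the first branch of Step 3 makes no mistakes.

In the second branch, $|m|\le2/\log n\le c_1$. With $e=|\hat\lambda/\lambda-1|$, Lemma 1 gives
$$|\iota(2\hat\lambda q-1)-m|\le C_1\bar\delta+|m|/32+Ce .$$
Mistakes therefore occur only where $|m|\le T:=C(\bar\delta+e)$. Hence
$$\mathcal E(\hat g)\le T\,U(0<|m|\le T)\le C_0T^{1+\alpha}. \tag{6}$$

In setting (a), $e=0$. In setting (c), $e\le C\bar w^\theta$. In both cases (6) is the required bound.

In setting (b), $e=2\Sigma\le C\bar w^\gamma$, and (6) gives the bound with $1/(\beta\gamma)$ in place of $\mu$. It remains to obtain it with $\alpha$ in place of $\mu$. If $e\le\bar\delta+\varepsilon^{2/(2+\alpha)}$, this follows from (6).

Otherwise $T\le Ce$. Taking the constant in $T$ large enough, we may apply Lemma 2 with $w=T$ to $[-T,T]$. As $|D|=\Sigma$, (5) gives
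$$e/4\le C\big(T^\gamma+\varepsilon/\sqrt{U(A)}\big).$$
The term $CT^\gamma$ is at most $e/8$, because $\gamma>1$ and $e\le n^{-c}$. Thus $U(|m|\le T)\le U(A)\le C\varepsilon^2/e^2$, and
$$\mathcal E(\hat g)\le C\varepsilon^2/e\le C\varepsilon^{2(1+\alpha)/(2+\alpha)} .$$

Finally, consider the failure probabilities. The term $e^{-c\log^2N}$ is at most $C\delta_N^2$. The term $e^{-cn\varepsilon^2}$ equals $e^{-c\sqrt n}$ in setting (a). In settings (b) and (c) it is smaller than any fixed power of $1/n$. ∎

### A.3 Proof of Theorem 3

Any measurable $\eta_P,\eta_B\ge0$ with $\eta_P+\eta_B\le1$, together with $U$, define a PUbN distribution. In each construction below, $U$ is the same under all hypotheses. Both posteriors are at least $1/4$, so the priors satisfy (A1). The parameter $t>0$ is always below a small constant. It suffices to obtain each term of $\tau$ separately.

**Profiles.** Choose at most two subintervals of $[-\frac14,\frac14]$, each of length at most $\omega\le1/16$, and call them *windows*. There is a continuous, nondecreasing, piecewise linear function $v$ from $[0,1]$ onto $[-\frac14,\frac14]$ with these properties:

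- it vanishes on an interval of length $t^\alpha$, called the *plateau*;
- off the plateau, its slope is $\omega^{1-1/\beta}$ when its value lies in a window;
- elsewhere, its slope is a constant in $[\frac14,1]$.

We regard $v$ as a function of the first coordinate of $x$. It is $\beta$-Hölder with constant 3, because $\min\{\omega,\omega^{1-1/\beta}u\}\le u^\beta$. Off the plateau, the preimage of the windows has length at most $2\omega^{1/\beta}$.

We shall use the following observation. Suppose $U$ is uniform on a union of full segments parallel to the first axis. On each segment, let $m$ be a continuous monotone function of $v$, with absolute slope in $[\frac14,2]$ and a zero in $[-\frac18,\frac18]$. Suppose also that $|m|\ge t/2$ on the plateau. Then $m$ is Hölder along the segments, and (A3) holds. Indeed,
$$U(0<|m|\le u)\le Cu+t^\alpha\mathbf 1\{u\ge t/2\}\le Cu^\alpha,$$
and the second part of (A3) follows from Hölder continuity along each segment.

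**The term $\delta_N$.** Let $U$ be uniform on the cube, and use a profile without windows. Put $r=t^{1/\beta}\le t^\alpha$. The plateau contains $M\ge2^{-d}t^\alpha r^{-d}$ disjoint cubes of side $r$.

On the $k$th cube, let $\phi_k$ be the difference of two congruent pyramids of height one, with disjoint supports of side $r/2$. Then $\phi_k$ has mean zero, is $(C/r)$-Lipschitz, and satisfies $\operatorname{vol}(0<|\phi_k|\le u)\le Cur^d$. For $z\in\{\pm1\}^M$, set
$$m=v+t\sum_kz_k\phi_k,\qquad h=0. \tag{7}$$
The priors do not depend on $z$. Conditions (A2) and (A4) hold, as does the second part of (A3). The first part holds because $\alpha\le1$:
$$U(0<|m|\le u)\le Cu+Ct^\alpha\min\{1,u/t\}\le Cu^\alpha .$$

Changing one sign changes the law of the data by a Kullback–Leibler divergence of at most $CNt^2r^d$. This is at most $1/2$ for $t=c\delta_N$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $z$ then makes at least $M/4$ errors in expectation for some $z$.

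Given a classifier, estimate each $z_k$ by the sign under which its excess risk on that cube is smaller. An error costs at least $ctr^d$. Hence $\mathcal R^*\ge ct^{1+\alpha}$, even with both priors known.

**Reduction to Poisson processes.** The remaining constructions have two hypotheses, $+$ and $-$, each a single distribution or a mixture. On the plateau, $m$ has opposite signs under the two hypotheses and $|m|\ge t/2$. The excess risks of any classifier under $+$ and $-$ therefore sum to at least $t^{1+\alpha}/2$. If the laws of the data are within total variation $1/2$, then $\mathcal R^*\ge t^{1+\alpha}/8$.

Each posterior will be a constant multiple of a function $F_P$ or $F_B$ with values in $[\frac14,1]$. Consider independent Poisson processes with intensities $80n_PF_P\,dU$ and $80n_BF_B\,dU$. By Chebyshev's inequality, each has at least $n_P$, respectively $n_B$, points with probability at least $15/16$. On that event the labeled samples can be drawn from them. So it suffices to bound the total variation between the laws of the processes by $1/4$. For two fixed intensities $\Lambda,\Lambda'$, its square is at most $\int(\sqrt\Lambda-\sqrt{\Lambda'})^2$.

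Let $S$ be the source of the smaller labeled sample, and put
$$\eta_L^\pm=(1\pm t)F_L,\qquad F_L=\frac{1+v}2,\qquad \eta_S^\pm=1-\eta_L^\pm-h_\pm,\qquad v_\pm=\frac{\mp t}{1\pm t}. \tag{8}$$
The larger sample has the same law under both hypotheses, and $2\eta_L^\pm-1=(1\pm t)(v-v_\pm)$.

Suppose $h_\pm$ is a $\frac18$-Lipschitz function of $v$ with $0\le h_\pm\le C|v-v_\pm|^\gamma$. We have $m=2\eta_L-1$ if $L=P$, and $m=1-2\eta_L-2h$ if $L=B$. In either case, $m$ is monotone in $v$ with absolute slope in $[0.6,1.4]$, and it vanishes at $v_\pm$. With $U$ uniform, both hypotheses thus belong to $\mathcal P$ and behave as required on the plateau.

**The term $n^{-1/(2+\mu)}$ in setting (b).** Let $h_+=0$ and
$$h_-=t(1+v)-\Delta+\kappa\,(v-\tfrac18)_+,\qquad \Delta=\Big(t(1+v)-\frac{|v-v_-|^\gamma}{8\gamma}\Big)_+ .$$
The function $\Delta$ lies in $[0,2t]$ and vanishes unless $|v-v_-|\le Ct^{1/\gamma}$. Take this interval as the window. The support of $\Delta$ then has measure at most $C(t^\alpha+t^{1/(\beta\gamma)})\le Ct^\mu$.

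Choose $\kappa\ge0$ so that
$$\eta_S^--\eta_S^+=\Delta-\kappa(v-\tfrac18)_+$$
has mean zero. Then $\kappa\le Ct^{1+\mu}$, the conditions on $h_-$ hold, and the known prior is the same under both hypotheses.

With $F_S=\eta_S^\pm$, the squared total variation is at most $Cnt^{2+\mu}$. Take $t=cn^{-1/(2+\mu)}$.

**The term $w_n^\theta$ in setting (c).** Write $\eta_S^\pm=(1\mp t)F_S$. Then
$$h_\pm=(1\mp t)\big(G_\pm(v)-F_S\big),\qquad G_\pm(v)=\frac12-\frac{1\pm t}{1\mp t}\cdot\frac v2,\qquad G_+(v)-G_-(v)=\frac{-2tv}{1-t^2}. \tag{9}$$
The common choice $F_S=\min(G_+,G_-)$ would make the hypotheses indistinguishable. It gives $h_\pm=h_\pm^0$, where
$$h_\pm^0=\frac{2t}{1\pm t}(\mp v)_+\le3t\big(|v-v_\pm|+2t\big). \tag{10}$$
To enforce (A4), we use instead
$$h_\pm=\min\Big\{h_\pm^0,\ \frac{|v-v_\pm|^\gamma}{8\gamma}\Big\}.$$

Let $t=w^\theta$ with $w$ small, so that $tw\le w^\gamma$ and $t^2\le w^\gamma$. By (10), $h_\pm$ differs from $h_\pm^0$ only where $|v-v_\pm|\le Cw$, and there by at most $Cw^\gamma$. Take these two intervals as the windows.

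On the plateau $h_\pm^0=0$, so nothing changes there. The two versions of $F_S$ thus differ by at most $Cw^\gamma$, on a set of measure at most $Cw^{1/\beta}$. The squared total variation is at most $Cnw^{2\gamma+1/\beta}$. Take $w=cw_n$.

**The term $\delta_N^\theta$ in setting (c).** If $\gamma\ge2$, then $\delta_N^\theta\le\delta_N$ and there is nothing to prove. Let $1<\gamma<2$. We may assume that $N$ is large, since otherwise the first bound suffices. We may also give the learner $N$ points from both $P$ and $B$.

We use mixtures with matching moments, as in Lepski et al. (1999). The boundary is shifted at random against a fixed comb of hidden negatives, and the parity of the shift decides which priors are valid.

Put
$$W=c\delta_N,\qquad K=2\lceil\log N\rceil,\qquad \kappa=\frac{W^\gamma}{16K^2},\qquad t=\sqrt{\kappa/5}.$$
Then $t$ is of order $\delta_N^{\gamma/2}/\log N$, and $W\le t/32$ for large $N$. The windows are $|v-v_+|\le4W$ and $|v-v_-|\le4W$. They are disjoint and exclude zero.

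Choose a dyadic $r\in(W^{1/\beta}/2,W^{1/\beta}]$. A *column* is $[0,1)$ times a dyadic $(d-1)$-dimensional cube of side $r$ whose indices are all even. If $d=1$, there is one column. Let $U$ be uniform on the union of the columns, which satisfies (A1).

A *cell* is the part of a column on which $v$ lies in a given window. There are polynomially many cells in $N$, each of mass at most $CW^{d/\beta}$. Each cell receives an independent shift $z=k/K$.

In a cell of window $i\in\{+,-\}$, write $\xi=(v-v_i)/W\in[-4,4]$. Let $\chi(\xi)$ be the indicator that $\xi$ is within distance $1/(2K)$ of an odd multiple of $1/K$. Define
$$V=v_i+W\big(\xi-z\min\{1,\,2-|\xi|/2\}\big),\qquad \Theta=W^{\gamma-2}(V-v_i)^2+\kappa\chi(\xi),$$
and put $F_B=G_i(V)-\Theta$. Outside the cells, put $V=v$ and $F_B=\min(G_+(v),G_-(v))$. Everywhere, set
$$F_P=\frac{1+V}2,\qquad \eta_P^\pm=(1\pm t)F_P,\qquad \eta_B^\pm=(1\mp t)F_B .$$
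Thus $m=(1\pm t)(V-v_\pm)$ and $h_\pm=(1\mp t)(G_\pm(V)-F_B)$.

Under hypothesis $i$, the cells of window $i$ draw an even $k\in\{0,\dots,K\}$ with probability $2^{1-K}\binom Kk$. The cells of the other window draw an odd $k$ by the same formula.

*Every realization belongs to $\mathcal P$.* As a function of $v$, $V$ is continuous with slope in $[\frac12,\frac32]$. In a cell of window $i$,
$$W|\xi-z|/2\le|V-v_i|\le4W. \tag{11}$$
Distinct columns are at distance at least $r$, and at the same first coordinate their values of $V$ differ by at most $W$. Hence (A2) and (A3) hold. It remains to check that $0\le h\le C|m|^\gamma$, in three cases.

- *Outside the cells.* Here $|v-v_\pm|\ge W$, so $t\le|v-v_\pm|^{\gamma/2}\le|v-v_\pm|^{\gamma-1}$. By (10), $0\le h_\pm\le9|v-v_\pm|^\gamma$.
- *Window $i$ under hypothesis $i$.* As $k$ is even, $\chi(\xi)=1$ forces $|\xi-z|\ge1/(2K)$. By (11), the first term of $\Theta$ is then at least $\kappa$. So throughout the cell,
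$$0\le\Theta\le2W^{\gamma-2}(V-v_i)^2\le C|V-v_i|^\gamma.$$
- *Window $i$ under hypothesis $j\ne i$.* As $k$ is odd, either $\chi(\xi)=1$ or $|\xi-z|\ge1/(2K)$. In both cases $\Theta\ge\kappa$. Since $|V|\le2t$, (9) gives $0\le G_i(V)-G_j(V)\le5t^2=\kappa$. Since $|V-v_j|\ge t\ge W$, we obtain
$$0\le G_j(V)-F_B\le\Theta\le17W^\gamma\le17|V-v_j|^\gamma.$$

*The mixtures are indistinguishable.* The functions $F_P,F_B$ depend on the hypothesis only through the shifts. Fix a cell, and regard its two Poisson processes as one, with intensity $\Lambda_z$. Let $\psi_z=d\Lambda_z/d\Lambda_0-1$.

At each point, $\psi_z$ is a polynomial in $z$ of degree at most two, and $|\psi_z|\le CW$ for $z\in[0,1]$. If the constant in $W$ is small, then in $L^2(\Lambda_0)$,
$$\|\psi_z\|^2\le CNW^{2+d/\beta}\le1.$$
The likelihood ratios $R_z$ with respect to $z=0$ satisfy the Poisson identity $\mathbb E_0R_zR_{z'}=\exp\langle\psi_z,\psi_{z'}\rangle$.

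The difference $\nu$ between the even and odd laws of $z$ is a multiple of the $K$th finite difference. It has total variation norm 2 and annihilates polynomials of degree below $K$. Hence
$$\mathbb E_0\Big(\int R_z\,d\nu(z)\Big)^2=\sum_{l\ge0}\frac1{l!}\iint\langle\psi_z,\psi_{z'}\rangle^l\,d\nu(z)\,d\nu(z')\le4\sum_{l\ge K/2}\frac1{l!}.$$
The right side is smaller than any fixed power of $1/N$ for large $N$. Its square root bounds the total variation in one cell. The cells are independent, so summing over them gives total variation at most $1/4$. This proves $\mathcal R^*\ge t^{1+\alpha}/8$. ∎

### A.4 Proof of Theorem 4

For part 1, use (8) with $L=P$, $h_\pm=0$ and a fixed small $t$. The laws $P$ and $U$ are the same under both hypotheses, while the Bayes labels on the plateau are opposite.

For part 2, keep $m$ as in (7), but put
$$\eta_B=\tfrac12\Big(1-v-t\sum_k|\phi_k|\Big).$$
Then $h=\frac t2\sum_k(|\phi_k|-z_k\phi_k)$ satisfies $0\le h\le|m|$, so (A4) holds for $\gamma\le1$. None of $B,U,\pi,\rho$ depends on $z$. Changing one sign now costs a divergence of at most $Cn_Pt^2r^d$, and Assouad's lemma applies with $t=c\delta_{n_P}$. For a procedure that ignores the bN data, the same calculation applies to (7) itself, for every $\gamma$.

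For part 3, run Steps 1 and 3 of Algorithm 1 with $L=P$, $n=N=n_P$ and $\hat\pi=\hat\lambda=\pi$. The left side of (2) is then zero, so Lemma 1 holds without (A4). The bound follows from (6) with $e=0$. ∎
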